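# A STATIC BACKGROUND FORCES NEARLY QUADRATIC WIDTH IN CONTINGENT SELF-PREDICTION OF GAUSSIAN WORLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-predictive world models can spend their entire state on a static background. Contingent self-prediction (CSP) was proposed as a cure: subtract what an older context predicts, and regularize the residual. We determine how far this cure can be taken. We study population optima over measurable frame encoders in $n$-dimensional Gaussian worlds that forget their state within the context lag. Half of the coordinates carry the task and are moderately less predictable than the rest. Without a background, whitening recovers such a world at width $n$. With a static background, whitening the residual is exactly task-blind at every width. Our main theorem covers *every* regularizer of the single-frame residual law: keeping a constant share of the variance on the task requires width $\Omega(n^2/\log^4 n)$. An explicit target law succeeds at width $n(n+3)/2$, so the exponent is sharp. The same bounds hold for the number of statistics that a regularizer must regress on the context.

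## 1 INTRODUCTION

A latent world model is useful for planning only if its state retains the task. Self-prediction instead favors whatever is easiest to forecast (Sobal et al., 2022). Anonymous (2026) proved that no constraint on the law of the embedding prevents a predetermined distractor from filling the state. Their remedy, CSP, moves the constraint from the embedding $\Psi$ to the residual $\Psi-\mathbb E[\Psi\mid c]$, where $c$ is an older context. They argue that this makes the objective invariant to predetermined distractors.

Their argument handles distractors that are *added* to the embedding. A background can also choose *how the moving variables are embedded*. Each episode may then use only a few variables, while the residuals pooled over episodes appear to fill the state. The natural response is to look for a better regularizer. We show that one exists, but that every successful choice pays a nearly quadratic price.

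For the Gaussian worlds and population objectives of §2, our contributions are:

- **Contingent collapse.** With a static background, residual whitening discards the task exactly. Under SIGReg, the task's share of the variance vanishes as the width and the number of easier coordinates grow (Theorem 1).
- **A lower bound for all single-frame regularizers with $p$ regressions.** Given a static background and about $\sqrt p\log^2p$ easier coordinates, every encoder has a task-blind counterpart with *exactly the same* regularizer value. The counterpart predicts better unless the original already gave the task a small share (Theorem 2).
- **A nearly matching construction.** When the task is more predictable than every nonlinear harmonic, a quadratic target law recovers the world to any accuracy at width $n(n+3)/2$ (Theorem 3 and Corollary 1).

## 2 Contingent Collapse Under a Static Background

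**Environment.** The frames $o_t=(\theta,X_t)$ are stationary, and the background $\theta\sim\mathrm{Unif}[0,1]$ is fixed within an episode. Write $h=o_{\le0}$ for the history, $c=o_{\le-\Delta}$ for the context and $a$ for the action. The next state $X=X_1=(Z,S)$ has an *easy block* $Z\in\mathbb R^m$ and a *task block* $S\in\mathbb R^d$, with $n=m+d$ and

$$Z=\sqrt r\,\hat Z+\sqrt{1-r}\,\xi_Z,\qquad S=\sqrt s\,\hat S+\sqrt{1-s}\,\xi_S,\qquad 0<s<r<1. \tag{1}$$

The forecast $\hat X=(\hat Z,\hat S)$ is a standard Gaussian function of $(h,a)$ and is independent of $c$. The noise $\xi$ is standard Gaussian and independent of $(h,a)$. We call this environment (G).

Such worlds exist at every lag $\Delta\ge1$. In the *controlled example*, $\hat X=a$ is a commanded position and the logged actions are i.i.d. Gaussian. For an example with persistence, let each coordinate be a normalized sum of its last $q\le\Delta+1$ Gaussian shocks, which has predictability $1-1/q$.

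**Objective.** An encoder of width $K$ is any square-integrable $\Psi=\psi_\theta(X)\in\mathbb R^K$. It is *task-blind* if it is a function of $(\theta,Z)$. As in the analysis of CSP, the residual is $\Psi^\Delta=\Psi-\mathbb E[\Psi\mid c]$ and the predictor is $P=\mathbb E[\Psi\mid h,a]$. Define

$$\mathcal E=\mathbb E|\Psi-P|^2,\qquad \mathcal V=\mathbb E|\Psi^\Delta|^2,\qquad \mathcal S=\mathbb E\big|P-\mathbb E[P\mid\theta,\hat Z]\big|^2 .$$

These are the prediction error, the contingent variance and the task variance. In the controlled example, resampling the task actions moves the predicted embedding by $2\mathcal S$ in mean square. The *task share* $\mathcal S/\mathcal V$ therefore measures how visible the task is to a Euclidean planner.

Training minimizes $\mathcal L=\mathcal E+\mathcal R$. The regularizer $\mathcal R$ takes values in $(-\infty,\infty]$, so hard constraints are included. We assume $\inf\mathcal L$ is finite, and call $\Psi$ a *$\delta$-minimizer* if $\mathcal L(\Psi)\le\inf\mathcal L+\delta$.

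**Collapse by multiplication.** Use the background to generate $g(\theta)\sim\mathcal N(0,I_K)$, and set $\Psi=g(\theta)Z_1$. This embedding has conditional mean zero and identity covariance, so it satisfies the CSP constraint. It is also maximally predictable, although it contains only one moving variable. Theorem 1 shows that every optimum is task-blind.

Gaussian matching through SIGReg (Balestriero & LeCun, 2025) helps little. At any regularization weight, a minimizer has task share $O_{r,s}(1/\min(m,K))$. Both failures exploit the symmetry of the target, which leaves open whether a better target avoids them.

## 3 The Price of Regularizing the Residual

### 3.1 Regularizers with $p$ Regressions

A *$p$-moment regularizer* is an arbitrary functional of the joint law of

$$\big(\Psi,\ \mathbb E[\chi(\Psi)\mid c]\big), \tag{2}$$

for a fixed Borel map $\chi:\mathbb R^K\to\mathbb R^p$. It equals $+\infty$ if $\chi(\Psi)$ is not integrable. We assume no continuity, convexity or symmetry.

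The case $p=0$ is the class ruled out by Theorem 3 of Anonymous (2026). A *residual regularizer*, meaning any functional of the law of $\Psi^\Delta$, has $p=K$. Also controlling each coordinate's conditional variance gives $p=2K$.

### 3.2 The Lower Bound

Let $p\ge2$, $1/p\le\varepsilon\le1$ and $m\ge C\varepsilon^{-2}\sqrt p\log^2p$. Theorem 2 replaces any encoder by a task-blind one with the same law (2) and with error at most

$$\mathcal E-\frac{r-s}{s}\,\mathcal S+C_r\,\varepsilon^{\beta}\,\mathcal V,\qquad \beta=\frac{1-r}{2(1+r)}.$$

The width and the task dimension do not enter this bound.

**Construction.** The background supplies a Gaussian matrix $U$ with $k$ columns. From $k$ easy coordinates $W$ we form the counterfeit state $UW/|W|$ and feed it to the original encoder. The counterfeit is exactly Gaussian and almost as predictable as the easy block. However, its moments given $U$ are wrong. We repair them exactly, by changing the counterfeit with probability $O(\varepsilon)$ while keeping its law (Lemma 3).

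**Why $\sqrt p$ coordinates suffice.** Expand the moment errors in Hermite degree. Odd degrees vanish. Degrees four and higher contribute about $\sqrt p/k$, up to logarithms. The direct estimate for degree two is $\sqrt{p/k}$, which would require $k\gg p$ and yield only a linear bound on the width.

Two further steps control degree two. First, the dual of the repair problem involves nonnegative functions, so their *downward* sampling error is bounded for any number of columns. Second, after $O(\sqrt p\log p)$ exceptional directions receive easy coordinates of their own, the quadratic error is comparable to a Gaussian vector (Lemma 2). Gaussian symmetry turns the downward bound at about $\sqrt p\log^2 p$ columns into a small *upward* bound at $\varepsilon^{-2}$ times as many.

### 3.3 A Nearly Matching Target

Require the residual to have the law of

$$\big(X,\ \alpha(XX^\top-I)\big)\in\mathbb R^n\oplus\mathrm{Sym}_n,\qquad X\sim\mathcal N(0,I_n), \tag{3}$$

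where $\alpha>0$ is small and symmetric matrices carry the Frobenius norm. Every residual has conditional mean zero. For the second block, this says that the first block is whitened *within every episode*. If $s>r^2$, the first block of a near-optimal encoder is then close to an episode-dependent rotation of $X$ (Theorem 3). Such rotations preserve distances to goals in the same episode.

For $m=d$ and $r^2<s<r$, the least width that keeps a fixed task share below $s/2$ is therefore $n^{2+o(1)}$ (Corollary 1). Without the background, width $n$ suffices.

### 3.4 Discussion

The lower bound indicates what a cheaper remedy must change. One option is to compare frames. If $R,R'$ are residuals of two frames that are independent given $\theta$, then

$$\mathbb E\langle R,R'\rangle^2-2\,\mathbb E|R|^2+K=\mathbb E\|\mathrm{Cov}(\Psi\mid c)-I\|_F^2 .$$

This two-frame statistic enforces conditional whitening at width $n$. It lies outside the single-frame framework of §3.1, as does a test function $\chi$ chosen adversarially against the encoder.

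**Limitations.** Our results concern population optima over measurable encoders, and say nothing about what gradient descent finds. Exact preservation of (2) uses the independence of $X$ and $c$, which an autoregressive world satisfies only in the long-lag limit. Theorem 2 bounds the task share, but does not exclude task information stored at negligible amplitude. Our predictor reads the raw history; Lemma 4 removes this idealization for residual regularizers in the controlled example. We do not know whether the factor $\log^4n$ is needed.

## 4 Related Work

**Collapse and identifiability.** The closest results are the impossibility theorems for marginal constraints of Anonymous (2026) and Zhang et al. (2026). Their collapsed encoders read only the background, so context regression detects them. Liu et al. (2026) regularize a related, temporally centered residual. Klindt et al. (2026) prove linear identifiability in Gaussian worlds without a background, and Wang & Gao (2026) give the spectral condition for whitening that appears here as $s>r^2$. Theorem 3(i) applies that known argument within each episode, using the conditional normalization of Huang (2010). Our main contribution is the lower bound.

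**Gaussian dimension reduction.** The normalized projection $UW/|W|$ is due to Ghazi et al. (2018), and H. Wang (2026) adapts it to obtain polynomial bounds for noninteractive simulation. Those results approximate a finite output distribution. An arbitrary regularizer requires us to preserve a general law and its conditional moments exactly.

**Tools.** Combining hypercontractivity with the spectrum of a spherical average follows Klartag & Regev (2011). Our Gaussian comparison uses the interpolation method of Nourdin et al. (2014). Square-root thresholds also occur for low-rank solutions of linear matrix equations (Barvinok, 1995; Pataki, 1998) and for querying linear matrix families (Amsel et al., 2025). Those problems involve neither a prescribed marginal law nor arbitrary nonlinear moments.

## 5 Conclusion

Subtracting the context's prediction stops a background from serving as the state, but the background can still make a few moving variables look like many. In the Gaussian worlds studied here, $p$ regressions cannot protect a task against much more than $\sqrt p\log^2p$ easier variables. Regressing the full covariance is therefore optimal, up to logarithms, among regularizers of the form (2).

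## A THEORETICAL RESULTS

Throughout, $\gamma$ is the standard Gaussian measure, $\gamma(f)=\int f\,d\gamma$, and $f_j$ is the Hermite component of $f$ of degree $j$. We write $T_\rho f=\sum_j\rho^jf_j$. The letter $C$ denotes universal constants, and $C_r$ denotes constants depending only on $r$. We use the following standard results.

- **Hypercontractivity** (Nelson, 1973). If $1<q\le q'$ and $\rho^2\le(q-1)/(q'-1)$, then $\|T_\rho f\|_{q'}\le\|f\|_q$. This extends to vector-valued $f$ because $|T_\rho f|\le T_\rho|f|$.
- **Matrix Khintchine** (Buchholz, 2001). A symmetric matrix $A$ with centered jointly Gaussian entries satisfies $\mathbb E\operatorname{tr}A^{2q}\le(2q)^q\operatorname{tr}(\mathbb EA^2)^q$ for integers $q\ge1$.
- **Matrix Chernoff** (Tropp, 2012). Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. Its spectrum lies in $[\frac23\mu_-,\frac43\mu_+]$ except with probability at most $2Ne^{-\mu_-/(27R)}$.
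- **Minimax** (Sion, 1958). For a separately affine and continuous function on a product of convex sets, the first of them compact, $\min\sup=\sup\min$.
- **Kantorovich duality** (Villani, 2009, Theorem 5.10). For a continuous nonnegative cost on Polish spaces, the least cost of coupling $\mu$ and $\nu$ is the supremum of $\mu(\eta)+\nu(\phi)$ over bounded continuous $\eta,\phi$ with $\eta(u)+\phi(x)$ at most the cost.
- **Measurable selection** (Kechris, 1995, Theorem 18.1). A Borel relation between Polish spaces with nonempty sections has a universally measurable selector.

### A.1 Isotropic regularizers

Let $e_{ij}$ be the squared norm, averaged over $\theta$, of the component of $\psi_\theta$ with Hermite degree $i$ in $Z$ and $j$ in $S$. In (G) we have $\mathbb E[\Psi\mid c]=\gamma(\psi_\theta)$ and $P=(T_{\sqrt r}\otimes T_{\sqrt s})\psi_\theta(\hat X)$. Hence

$$\mathcal V=\sum_{i+j\ge1}e_{ij},\qquad \mathcal E=\sum_{i,j}(1-r^is^j)e_{ij},\qquad \mathcal S=\sum_{i\ge 0,\,j\ge1}r^is^je_{ij}.$$

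Since $r^j-s^j\ge\frac{r-s}{s}s^j$ for $j\ge1$,

$$\mathcal E-\frac{r-s}{s}\,\mathcal S\ \ge\ \sum_{i,j}(1-r^{i+j})e_{ij}\ \ge\ (1-r)\mathcal V. \tag{4}$$

**Theorem 1: Isotropic residual regularizers lose the task**

Consider (G) with any $m,K\ge1$.

(i) Under the constraint $\mathrm{Cov}(\Psi^\Delta)=I_K$, minimizers of $\mathcal E$ exist, and all are task-blind.

(ii) Let $\mathcal R$ be a residual regularizer that does not increase when the residual law is averaged over rotations. Then every $\delta$-minimizer satisfies

$$\mathcal S\le\frac{s}{r-s}\Big(\frac{r\,\mathcal V}{\min(m,K)}+\delta\Big).$$

Part (ii) covers exact standard Gaussianity. By Jensen's inequality it also covers population SIGReg, which is a rotation-invariant squared distance between characteristic functions.

*Proof.* (i) The encoder $g(\theta)Z_1$ of §2 is feasible and has error $(1-r)K$. By (4) it is optimal, and every optimum has $\mathcal S=0$. This forces $e_{ij}=0$ for all $j\ge1$.

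(ii) Let $W$ consist of the first $k=\min(m,K)$ coordinates of $Z$, viewed in $\mathbb R^K$. From $\theta$, generate a Haar orthogonal matrix $O$ and an independent copy $\varrho$ of $|\Psi^\Delta|$. The encoder $\tilde\Psi=\varrho\,OW/|W|$ is conditionally centered, and its law is the rotational average of the law of $\Psi^\Delta$.

The linear component of $W/|W|$ has squared norm $(\mathbb E|W|)^2/k$. This is at least $1-1/k$, because $\mathrm{Var}|W|\le1$ by the Gaussian Poincaré inequality. Therefore

$$\mathcal E(\Psi)\le\mathcal E(\tilde\Psi)+\delta\le(1-r+r/k)\mathcal V+\delta.$$

Combining this with (4) proves the claim. □

### A.2 Dimension reduction with exact moments

In this subsection $p\ge p_0$, and

$$L=\log p,\qquad \ell=\lceil C_0\sqrt p\,L^2\rceil .$$

The universal constant $C_0$ is chosen large, and then $p_0$ is chosen large.

Fix a subspace $V\subseteq\mathbb R^n$ with orthogonal projection $\Pi$. Let $U=(u_1,\dots,u_t)$ have i.i.d. standard Gaussian columns in $V$. Independently, let $H$ be standard Gaussian in $V^\perp$, and let $w$ be uniform on the unit sphere of $\mathbb R^t$. Define

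$$X'=H+Uw,\qquad (M_tf)(U)=\mathbb E_{H,w}\,f(H+Uw). \tag{5}$$

Conditioning on $w$ shows that $X'\sim\gamma$. In particular $\mathbb EM_tf=\gamma(f)$.

**Lemma 1: Spherical averages are nearly quadratic**

Let $t\ge\ell$, and let $f$ be Borel with $\|f\|_1\le2$ and $|f|\le4p^2$. Then, for every $V$,

$$\|M_tf_2\|_2\le CL/\sqrt t,\qquad \|M_tf-\gamma(f)-M_tf_2\|_2\le CL^2/t .$$

*Proof.* Take an independent copy $(H',w')$ of $(H,w)$ and put $\kappa=\langle w,w'\rangle$. Given $w,w'$, the vectors $H+Uw$ and $H'+Uw'$ are standard Gaussian, with correlation $0$ on $V^\perp$ and $\kappa$ on $V$. Odd moments of $\kappa$ vanish, so every $g\in L^2(\gamma)$ satisfies

$$\|M_tg\|_2^2\le\sum_{j\text{ even}}\mathbb E[\kappa^j]\,\|g_j\|_2^2 .$$

The even moments of $\kappa$ are nonincreasing, and $\mathbb E\kappa^j\le(j-1)!!\,t^{-j/2}$.

Next, $\gamma(|f|^{1+1/L})\le2(4p^2)^{1/L}\le C$. Hypercontractivity with $\rho^2=1/L$ gives $\|f_j\|_2^2\le CL^j$, which proves the first bound. For degrees $j\ge12$ we use $\|f\|_2^2\le8p^2$ instead. The square of the second norm is then at most

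$$C\sum_{j\in\{4,6,8,10\}}(L^2/t)^{j/2}+Cp^2/t^6\le CL^4/t^2. \qquad\square$$

**Lemma 2: Gaussian comparison after removing few directions**

Let $A_1,\dots,A_N$ be Frobenius-orthonormal symmetric $n\times n$ matrices, with $N\le p+1$. There is a subspace $V$ of codimension at most $2\sqrt pL$ with the following property. Define $Y_t\in\mathbb R^N$ by

$$(Y_t)_i=\frac1{\sqrt{2t}}\sum_{j\le t}\big(u_j^\top A_iu_j-\operatorname{tr}\Pi A_i\big).$$

Then for all $\ell\le k\le p^3$ and every convex, positively homogeneous $J:\mathbb R^N\to\mathbb R$,

$$\mathbb EJ(Y_k)\le2\,\mathbb EJ(-Y_\ell)+C\,\mathrm{Lip}(J).$$

*Proof.* **Step 1 (choice of $V$).** For a subspace $V$, set

$$D=\big(\operatorname{tr}\Pi A_i\Pi A_j\big)_{ij}+p^{-1}I,\qquad B_i=\sum_j(D^{-1/2})_{ij}\,\Pi A_j\Pi .$$

Then $p^{-1}I\preceq D\preceq(1+p^{-1})I$ and $\sum_i\|B_i\|_F^2+p^{-1}\operatorname{tr}D^{-1}=N$.

Start from $V=\mathbb R^n$. Whenever a unit vector $v\in V$ has $\sum_i|B_iv|^2>\sqrt p$, replace $V$ by $V\cap v^\perp$. Let $\Pi'$ and $D'$ be the updated matrices. Since $\|\Pi'B_i\Pi'\|_F^2\le\|B_i\|_F^2-|B_iv|^2$,

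$$\log\frac{\det D'}{\det D}\le\operatorname{tr}(D^{-1}D')-N=\sum_i\big(\|\Pi'B_i\Pi'\|_F^2-\|B_i\|_F^2\big)<-\sqrt p .$$

The possible values of $\log\det D$ lie in an interval of length $N\log(p+1)$. The process therefore stops within $2\sqrt pL$ steps, and at that point $\sum_iB_i^2\preceq\sqrt p\,I$.

**Step 2 (concentration).** For $u$ standard Gaussian in $V$, let $Q(u)$ be the matrix with columns $B_iu$, and let

$$\Xi(u)=Q(u)^\top Q(u)+p^{-1}D^{-1}.$$

Then $\mathbb E\Xi=I$, $\mathbb EQ^\top Q\preceq I$ and $\mathbb EQQ^\top\preceq\sqrt p\,I$. Matrix Khintchine, applied to the symmetric dilation of $Q$, gives $\mathbb E\|Q\|^{2q}\le2N(2q\sqrt p)^q$. Take $q=\lceil10L\rceil$ and use $\|\Xi\|\le1+\|Q\|^2$. For $R=C\sqrt pL$ we obtain

$$\mathbb E(\|\Xi\|/R)^q\le p^{-10}.$$

Let $\ell\le t\le p^3$, and replace each $\Xi(u_j)$ by zero if its norm exceeds $R$. This changes some term with probability at most $p^{-7}$. It changes each mean by at most $Rp^{-10}\le\frac14$ in norm. Matrix Chernoff applies to the truncated sum with $\frac34t\le\mu_-\le\mu_+\le t$. Hence $\Gamma:=D^{1/2}\big(t^{-1}\sum_j\Xi(u_j)\big)D^{1/2}$ satisfies

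$$\tfrac12D\preceq\Gamma\preceq2D \tag{6}$$

except with probability at most $p^{-7}+2Ne^{-t/(36R)}\le p^{-3}$.

**Step 3 (interpolation).** Assume $\mathrm{Lip}(J)=1$. Let $g\sim\mathcal N(0,I_N)$ be independent of $U$, and put $\bar J(y)=\mathbb EJ(y+g/\sqrt p)$. Then $|\bar J-J|\le2$ and $0\preceq\nabla^2\bar J\preceq\sqrt p\,I$.

Let $Y=\pm Y_t+g/\sqrt p$, with either sign. Gaussian integration by parts in $U$ and $g$ gives

$$\mathbb E[Y_i\,f(Y)]=\sum_j\mathbb E[\Gamma_{ij}\,\partial_jf(Y)]$$

for smooth $f$ with bounded gradient. Let $g_\Sigma\sim\mathcal N(0,\Sigma)$ be independent of $(U,g)$. Differentiating along $\sqrt v\,Y+\sqrt{1-v}\,g_\Sigma$ yields

$$\mathbb E\bar J(Y)-\mathbb E\bar J(g_\Sigma)=\frac12\int_0^1\mathbb E\big\langle\Gamma-\Sigma,\ \nabla^2\bar J(\sqrt v\,Y+\sqrt{1-v}\,g_\Sigma)\big\rangle\,dv .$$

On the event (6), the inner product is nonpositive for $\Sigma=2D$ and nonnegative for $\Sigma=D/2$. The trace of $\Gamma$ is a nonnegative constant plus a positive semidefinite Gaussian quadratic form, so $\|\operatorname{tr}\Gamma\|_2\le\sqrt3\operatorname{tr}D\le Cp$. By Cauchy–Schwarz, the complement of (6) contributes at most $\sqrt p\cdot Cp\cdot p^{-3/2}=C$ in absolute value.

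With $\omega=\mathbb EJ(g_D)$, homogeneity now gives

$$\mathbb EJ(Y_k)\le\sqrt2\,\omega+C,\qquad \mathbb EJ(-Y_\ell)\ge\omega/\sqrt2-C. \qquad\square$$

**Lemma 3: Exact repair of $p$ conditional moments**

Let $F:\mathbb R^n\to\mathbb R^p$ be Borel and $\gamma$-integrable. Let $1/p\le\varepsilon\le1$ and $k=\lceil\ell/\varepsilon^2\rceil$. There is a subspace $V$ of codimension at most $2\sqrt pL$ such that the following holds for (5) with $t=k$. Some function $\tilde X$ of $U$, $X'$ and one independent Gaussian variable $\zeta$ satisfies

$$\tilde X\sim\gamma,\qquad \mathbb E[F(\tilde X)\mid U]=\gamma(F)\ \text{ a.s.},\qquad \Pr(\tilde X\ne X')\le C\varepsilon .$$

*Proof.* Center $F$ and discard coordinates that are a.e. linear combinations of the remaining ones. Let $\mathcal F$ be the span of those remaining coordinates and the constant $1$. Its dimension is at most $p+1$.

**Step 1 (truncation).** Choose an Auerbach basis $(b_i)$ of $\mathcal F\subset L^1(\gamma)$. This means that $\|b_i\|_1=1$ and that every coefficient of any $f\in\mathcal F$ is at most $\|f\|_1$ in absolute value. Put $\Omega=\{\sum_i|b_i|\le2p^2\}$. Markov's inequality gives $\gamma(\Omega^c)\le1/p$, and

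$$|f|\le2p^2\|f\|_1\quad\text{on }\Omega,\qquad f\in\mathcal F .$$

Write $(1_\Omega f)_2(x)=x^\top A_fx-\operatorname{tr}A_f$ with $A_f$ symmetric. Apply Lemma 2 to an orthonormal basis of $\{A_f:f\in\mathcal F\}$, noting that $k\le p^3$. This fixes $V$ in terms of $F$ alone. If $a_f$ is the coordinate vector of $A_f$, then $\mathbb Eww^\top=I/t$ gives

$$M_t(1_\Omega f)_2=\sqrt{2/t}\,\langle a_f,Y_t\rangle .$$

For $\|f\|_1\le2$, the proof of Lemma 1 shows $|a_f|\le CL$. For $t\ge\ell$ we also have

$$\mathbb E\sup_{f\in\mathcal F,\ \|f\|_1\le2}\Big|(M_t-\gamma)(1_\Omega f)-\sqrt{2/t}\,\langle a_f,Y_t\rangle\Big|\le\frac{C\sqrt pL^2}{t}\le\frac{C\ell}{t}. \tag{7}$$

Indeed, the remainders in (7) lie in a subspace of $L^2(U)$ of dimension at most $p+1$, and each has norm at most $CL^2/t$ by Lemma 1. If $(\omega_i)$ is an orthonormal basis of that subspace, their supremum is a.s. at most $(CL^2/t)(\sum_i\omega_i^2)^{1/2}$. Taking expectations gives (7).

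**Step 2 (a uniform bound from positivity).** Let $G_0\ge0$ satisfy $\gamma(G_0)\le1$. Define

$$\mathcal G=\{f\in\mathcal F: f\ge-G_0,\ \|f\|_1\le2\},\qquad J(y)=\sup_{f\in\mathcal G}\langle a_f,y\rangle .$$

The class $\mathcal G$ contains $0$, and $\mathrm{Lip}(J)\le CL$. Every $f\in\mathcal G$ satisfies $(\gamma-M_\ell)(1_\Omega f)\le2+M_\ell G_0$, and the right side has mean at most $3$. By (7) at $t=\ell$, it follows that $\mathbb EJ(-Y_\ell)\le C\sqrt\ell$.

Lemma 2 now gives $\mathbb EJ(Y_k)\le C\sqrt\ell+CL\le C\sqrt\ell$. Using (7) at $t=k$, we conclude that

$$\mathbb E\sup_{f\in\mathcal G}(M_k-\gamma)(1_\Omega f)\le C\sqrt{\ell/k}+C\ell/k\le C\varepsilon. \tag{8}$$

**Step 3 (the dual inequality).** Suppose that

$$G(u,x)=\langle\lambda(u),F(x)\rangle+\phi(x)+\eta(u)\ge0\quad\text{for all }u,x, \tag{9}$$

where $\lambda$ is bounded and $\phi,\eta$ are real-valued and integrable. Put $\bar G(u)=\gamma(G(u,\cdot))$. We claim that

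$$\mathbb E\min\{1,G(U,X')\}\le\mathbb E\bar G(U)+C\varepsilon. \tag{10}$$

This is immediate if $\bar G>1$ everywhere. Otherwise choose $u_0$ with $\bar G(u_0)\le1$. Set $G_0=G(u_0,\cdot)$ and $G_1=1_\Omega\min(G_0,4p^2)$, and let $\Omega'=\Omega^c\cup\{G_0>4p^2\}$. Then $\gamma(\Omega')\le2/p$.

If $\bar G(u)\le1$, then $f=G(u,\cdot)-G_0$ belongs to $\mathcal G$. On $\Omega$ we have both $f\ge-G_0$ and $f\ge-4p^2$. Therefore

$$0\le G_1+1_\Omega f\le G(u,\cdot),$$

and the second inequality is an equality outside $\Omega'$. Evaluating all spherical averages at $u$, we get

$$M_k\min\{1,G(u,\cdot)\}-\bar G(u)\le M_k1_{\Omega'}+|(M_k-\gamma)G_1|+\sup_{f\in\mathcal G}(M_k-\gamma)(1_\Omega f).$$

The right side is nonnegative, so this also holds when $\bar G(u)>1$. The first term has mean at most $2/p\le2\varepsilon$. The second has mean at most $CL/\sqrt k\le C\varepsilon$ by Lemma 1. The third is bounded by (8). This proves (10).

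**Step 4 (duality).** Identify $x$ with $(x,F(x))\in\mathbb R^{n+p}$, so that $F$ becomes continuous. Let $\mu$ be the law of $U$ and $\sigma$ the law of $(U,X')$. The couplings $\pi$ of $\mu$ and $\gamma$ form a weakly compact convex set. For continuous $b(u,x)\in[0,1]$ and bounded continuous $\lambda(u)$, define

$$\Lambda(\pi;b,\lambda)=\sigma(b)+\pi\big(\langle\lambda,F\rangle-b\big).$$

This is continuous in $\pi$, because the fixed marginal makes $F$ uniformly integrable. Its supremum over $(b,\lambda)$ equals $\mathrm{TV}(\sigma,\pi)$ if $\mathbb E_\pi[F\mid U]=0$, and equals $+\infty$ otherwise.

Fix $(b,\lambda)$. Apply Kantorovich duality to the cost $\langle\lambda,F\rangle-b$, after adding the integrable function $1+\|\lambda\|_\infty|F(x)|$ to make it nonnegative. This expresses $\min_\pi\Lambda$ as a supremum of quantities $\sigma(b)-\mathbb E\bar G(U)$, where $G$ has the form (9) and $G\ge b$. Since $b\le\min(1,G)$, inequality (10) gives $\min_\pi\Lambda\le C\varepsilon$.

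By the minimax theorem, some coupling $\pi$ satisfies $\mathbb E_\pi[F\mid U]=0$ and $\mathrm{TV}(\sigma,\pi)\le C\varepsilon$. The laws $\sigma$ and $\pi$ have the same $U$-marginal. Couple their conditional laws maximally given $U$, and use $\zeta$ to sample $\tilde X$ given $(U,X')$. □

### A.3 The lower bound

**Theorem 2: $p$ regressions cannot protect the task**

There is a universal $C$ with the following property. Consider (G) with any $d$ and $K$. Let $p\ge2$, $1/p\le\varepsilon\le1$ and

$$m\ge C\varepsilon^{-2}\sqrt p\,\log^2p .$$

Let $\chi:\mathbb R^K\to\mathbb R^p$ be Borel, and let $\Psi$ be an encoder with $\chi(\Psi)$ integrable. Then some task-blind encoder $\tilde\Psi$ has the same law (2) and satisfies

$$\mathcal E(\tilde\Psi)\le\mathcal E(\Psi)-\frac{r-s}{s}\,\mathcal S(\Psi)+C_r\varepsilon^\beta\,\mathcal V(\Psi),\qquad\beta=\frac{1-r}{2(1+r)}. \tag{11}$$

Consequently, for every $p$-moment regularizer, every $\delta$-minimizer satisfies

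$$\mathcal S\le\frac{s}{r-s}\big(C_r\varepsilon^\beta\mathcal V+\delta\big).$$

*Proof.* By padding $\chi$ with zeros and enlarging $C$, we may assume $p\ge p_0$. Split the binary digits of the background into two independent uniform variables, now called $\theta$ and $\theta'$. Fix $\theta$, and put $f=\psi_\theta-\gamma(\psi_\theta)$ and $\rho=\sqrt r$.

**Step 1 (the encoder).** Apply Lemma 3 to $F=\chi\circ\psi_\theta$, and generate $U$ from $\theta'$. Since $m\ge\operatorname{codim}V+k+1$, disjoint coordinates of $Z$ supply $H$, a vector $W\in\mathbb R^k$, and $\zeta$. Set

$$X'=H+UW/|W|,\qquad\tilde\Psi=\psi_\theta(\tilde X).$$

This encoder is task-blind. Given $\theta$, it has the law of $\psi_\theta(X)$. Because $Z$ is independent of $c$, Lemma 3 also gives $\mathbb E[\chi(\tilde\Psi)\mid c]=\gamma(\chi\circ\psi_\theta)$. Thus the law (2) is unchanged.

**Step 2 (the predictor).** Define $\hat X'=\hat H+U\hat W/|\hat W|$ from the corresponding coordinates of $\hat Z$. The predictor $\gamma(\psi_\theta)+T_\rho f(\hat X')$ is a function of $(h,a)$, so its error bounds the optimal error from above. Both $\tilde X$ and $\hat X'$ have law $\gamma$. Given $\theta$, this error is therefore

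$$\|f\|_2^2+\|T_\rho f\|_2^2-2\,\mathbb E\langle f(\tilde X),T_\rho f(\hat X')\rangle. \tag{12}$$

Let $q=1+1/r$, so that $\beta=\frac12-\frac1q$. By Hölder's inequality and hypercontractivity, replacing $\tilde X$ with $X'$ changes the expectation in (12) by at most

$$2\|f\|_2\,\|T_\rho f\|_q\,\Pr(\tilde X\ne X')^{\beta}\le C\varepsilon^\beta\|f\|_2^2 .$$

Let $\kappa=\langle W,\hat W\rangle/(|W||\hat W|)$. Given $(W,\hat W)$, the pair $(X',\hat X')$ is Gaussian, with correlation $\rho$ on $V^\perp$ and $\kappa$ on $V$. Write $f_{ij}$ for the component of degree $i$ on $V^\perp$ and degree $j$ on $V$. Then

$$\mathbb E\langle f(X'),T_\rho f(\hat X')\rangle=\sum_{i,j}\rho^{2i+j}\,\mathbb E[\kappa^j]\,\|f_{ij}\|_2^2 .$$

Since $|\kappa^j-\rho^j|\le j|\kappa-\rho|$, this differs from $\|T_\rho f\|_2^2$ by at most $(\sup_jj\rho^j)\,\mathbb E|\kappa-\rho|\,\|f\|_2^2$. Moreover,

$$|\kappa-\rho|\le\Big|\frac{\langle W,\hat W\rangle}k-\rho\Big|+\Big|\frac{|W|^2}k-1\Big|+\Big|\frac{|\hat W|^2}k-1\Big|,$$

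and each term has mean at most $\sqrt{2/k}\le\sqrt2\,\varepsilon$. Hence (12) is at most

$$\|f\|_2^2-\|T_\rho f\|_2^2+C_r\varepsilon^\beta\|f\|_2^2. \tag{13}$$

**Step 3 (averaging).** For almost every $\theta$, we have found an element of $L^2([0,1]\times\mathbb R^m;\mathbb R^K)$ with the required law, the required conditional moments, and optimal prediction error at most (13). These conditions define a Borel relation between $\theta$ and that element. Measurable selection therefore gives a single measurable encoder.

The average of (13) over $\theta$ is $\sum_{i,j}(1-r^{i+j})e_{ij}+C_r\varepsilon^\beta\mathcal V$. Now (4) gives (11). Finally, $\mathcal R(\tilde\Psi)=\mathcal R(\Psi)$, so a $\delta$-minimizer has $\mathcal E(\Psi)\le\mathcal E(\tilde\Psi)+\delta$. This proves the last claim. □

### A.4 Sharpness

**Theorem 3: Quadratically many moments suffice**

Consider (G) with $r^2<s<r$.

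(i) Impose $\mathrm{Cov}(\Psi\mid c)=I_n$ at width $n$. For every $\delta$-minimizer there are orthogonal matrices $O(\theta)$ such that

$$\mathbb E|\Psi^\Delta-O(\theta)X|^2\le\frac{2\delta}{s-r^2}.$$

Without a background, the same holds under ordinary whitening.

(ii) Impose the residual law (3) at width $n(n+3)/2$. For every $\delta$-minimizer, the first block $y$ of the residual satisfies

$$\mathbb E|y-O(\theta)X|^2\le\frac{2\big(\delta+\alpha^2n(n+1)\big)}{s-r^2}$$

for some orthogonal matrices $O(\theta)$.

*Proof.* (i) Let $y=\Psi^\Delta$. Fix $\theta$ and let $Bx$ be the linear component of $y$. Conditional whitening gives $BB^\top\preceq I$, hence $B^\top B\preceq I$. The nonlinear components have total squared norm $\nu=n-\|B\|_F^2$ and predictability at most $r^2$.

Let $r_i\in\{r,s\}$ be the predictability of coordinate $i$. The predicted variance is at most

$$\sum_ir_i(B^\top B)_{ii}+r^2\nu\le\sum_ir_i-(s-r^2)\nu .$$

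Thus $\mathcal E(y)\ge\mathcal E(X)+(s-r^2)\,\mathbb E\nu$, where the encoder $X$ is itself feasible. Let $O$ be an orthogonal polar factor of $B$, and let $\sigma_i\le1$ be its singular values. Then

$$\mathbb E\big[|y-OX|^2\mid\theta\big]=2\sum_i(1-\sigma_i)\le2\nu ,$$

which proves the bound. Without a background, $\Psi$ is independent of $c$ and the two whitening constraints coincide.

(ii) A feasible residual equals $(y,\alpha(yy^\top-I))$ almost surely. Its conditional mean vanishes, so $y$ is conditionally centered and whitened. The encoder (3) is feasible, and $\mathbb E\|XX^\top-I\|_F^2=n(n+1)$. Hence

$$\mathcal E(y)\le\mathcal E(\Psi)\le\mathcal E(X)+\alpha^2n(n+1)+\delta .$$

Apply (i) to $y$. □

Say that a regularizer *keeps share $\tau$* if, for some $\delta>0$, every $\delta$-minimizer has $\mathcal S\ge\tau\mathcal V>0$.

**Corollary 1: The necessary width is nearly quadratic**

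Fix $r^2<s<r$ and $0<\tau<s/2$, and consider (G) with $m=d=n/2$. Let $K^*(n)$ be the least width at which some residual regularizer keeps share $\tau$. Let $p^*(n)$ be the least $p$ for which some $p$-moment regularizer, at any width, keeps share $\tau$. There is $c_0=c_0(r,s,\tau)>0$ such that, for all large even $n$,

$$c_0\,\frac{n^2}{\log^4n}\le p^*(n)\le K^*(n)\le\frac{n(n+3)}2 .$$

*Proof.* The middle inequality holds because a residual regularizer has $p=K$.

For the upper bound, use Theorem 3(ii). The quantity $\sqrt{\mathcal S}$ is a seminorm dominated by the $L^2$ norm. Also $\mathcal S(\Psi)\ge\mathcal S(y)$, $\mathcal S(O(\theta)X)=sn/2$ and $\mathcal V=n+\alpha^2n(n+1)$. The task share therefore exceeds $\tau$ once $\alpha$ and $\delta$ are small.

For the lower bound, fix $\varepsilon\in(0,1]$ with $C_r\varepsilon^\beta\le\tau(r-s)/s$. Suppose a $p$-moment regularizer keeps share $\tau$, and pad it to $p'=\max(p,2,\lceil1/\varepsilon\rceil)$ moments. If Theorem 2 applied, it would turn a $\delta$-minimizer into a task-blind $\delta$-minimizer, a contradiction. Hence $n/2<C\varepsilon^{-2}\sqrt{p'}\log^2p'$. For large $n$, this forces $p=p'\ge c_0n^2/\log^4n$. □

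### A.5 Predictors that read embeddings

**Lemma 4: The predictor can recover the background from the context embedding**

In the controlled example, with any residual regularizer, $\inf\mathcal L$ is unchanged if the predictor reads only the action and the embedding of one context frame. In particular, the encoder of a $\delta$-optimal encoder–predictor pair is a $\delta$-minimizer in the sense of §2.

*Proof.* Fix an encoder and an integer $b\ge1$. Let $j=\lfloor2^b\theta\rfloor$, and replace the encoder by $\Psi^\Delta+Aj\,e_1$, where $A>0$ and $e_1$ is the first basis vector. The residual is unchanged.

Decode $\hat j$ by rounding the first coordinate of the context embedding to the nearest point of $A\{0,\dots,2^b-1\}$. If $R$ is the residual part of that embedding, then

$$A|\hat j-j|\le2|R|\,1\{|R|\ge A/2\},$$

which tends to zero in $L^2$ as $A\to\infty$. Predict $A\hat j\,e_1+P_{\hat j}(a)$, where $P_i(a)=\mathbb E[\Psi^\Delta\mid j=i,a]$. There are finitely many $P_i$, each square-integrable, and $\Pr(\hat j\ne j)\to0$. The error therefore tends to $\mathbb E|\Psi^\Delta-P_j(a)|^2$. As $b\to\infty$, martingale convergence shows that this tends to $\mathcal E(\Psi)$. □
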